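# Anisotropic interpolatory subdivision and Newton polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that the interpolatory masks of Charina, Donatelli, Romani and Turati, of order $n$ and dilation $\mathrm{diag}(2,m)$, reproduce polynomials of degree at most $2n-1$ at every subdivision step. The same argument shows that no other mask does so, among those that are even in the first variable and supported in a certain staircase. The proof uses only univariate interpolation and applies to all $m\ge2$. On the support region of the original statement, we determine all symmetric interpolatory masks with this reproduction property. There, uniqueness holds exactly when $n=1$ or $m\le3$, which corrects the original claim.

## 1. Introduction

In this paper, we revisit the bivariate interpolatory subdivision schemes that Charina, Donatelli, Romani and Turati [1] designed as grid transfer operators for anisotropic multigrid. Their dilation matrices are

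$$
M=\begin{pmatrix}2&0\\0&m\end{pmatrix},\qquad m\in\mathbb N,\quad m\ge2. \tag{1.1}
$$

In [1], $m$ is odd, but we do not need this restriction. For each $n\in\mathbb N$, a mask $a_{M,n}$ is assembled from univariate Dubuc–Deslauriers masks. The main result of [1] (Theorem 3.8, with Propositions 3.3 and 3.4) is that $a_{M,n}$ is interpolatory, symmetric, reproduces polynomials of degree at most $2n-1$, and is supported in

$$
D_n=\{(x,y)\in\mathbb Z^2:\ |x|<2n,\ |y|<mn,\ m|x|+2|y|\le 2mn+m-2\}.
$$

The accompanying minimality statement [1, Proposition 3.5] asserts that these properties determine the mask. All our references are to the arXiv version [1]; we have not compared it with the journal version [2].

The case $M=2I_2$ was treated earlier. Han and Jia [8] proved existence and uniqueness. Conti, Deng and Hormann [3] found the closed formula, and proved reproduction by identifying it with a pseudo-spline symbol. In [1], reproduction comes from an expansion of the symbol at $(1,1)$ and an algebraic criterion. Uniqueness is argued separately, by counting the unknowns in each coset and applying two bivariate unisolvence results, [11, Theorem 3.3] and [8, Lemma 4.1].

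We replace these arguments by a single one. Tested on Newton polynomials in $x^2$, the reproduction conditions become a triangular system, and the closed formula is its solution. This gives existence, uniqueness and the formula together, without symbols, dimension counts or bivariate unisolvence results.

The ingredients are classical. The splitting into cosets and the use of symmetry are as in [1, 8]. Newton bases are a standard tool for interpolation on lower sets [6, 7, 11]. The closed formula is a sum of Boolean, or Smolyak, type, and the polynomial exactness of such sums is well known in interpolation and cubature [4, 10]. Our contribution is the reduction to the system (3.4) and its consequences.

We obtain uniqueness on a staircase $\Sigma_n\subseteq D_n$, which is the set on which the linear systems of [1] are actually posed. Uniqueness on $D_n$ follows for $n=1$ or $m\le3$. We show that it is false in all other cases, although $a_{M,n}$ remains the unique sparsest solution.

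The plan of the paper is the following. Section 2 fixes the terminology. Section 3 contains the proof of the main result (subsections 3.1–3.3) and the description of all solutions on $D_n$ (subsection 3.4). Section 4 derives the conditions needed for multigrid, and Section 5 concludes.

## 2. Background on subdivision

A *mask* is a finitely supported sequence $c:\mathbb Z^2\to\mathbb R$. Its subdivision operator is

$$
(\mathcal S_c u)(\gamma)=\sum_{\beta\in\mathbb Z^2}c(\gamma-M\beta)\,u(\beta),\qquad \gamma\in\mathbb Z^2 .
$$

Let $\delta$ be the sequence equal to $1$ at the origin and to $0$ elsewhere. The mask is *interpolatory* if $c=\delta$ on $M\mathbb Z^2$, and *symmetric* if it is even in each variable. We write $\Pi_d$ for the bivariate polynomials of total degree at most $d$.

**Definition 2.1.** The mask $c$ *reproduces* $\Pi_d$ if $(\mathcal S_c\pi)(\gamma)=\pi(M^{-1}\gamma)$ for all $\pi\in\Pi_d$ and $\gamma\in\mathbb Z^2$.

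The substitution $p(\alpha)=\pi(M^{-1}(\gamma-\alpha))$ shows that this is equivalent to

$$
\sum_{\alpha\in\gamma+M\mathbb Z^2}c(\alpha)\,p(\alpha)=p(0),\qquad \gamma\in\mathbb Z^2,\quad p\in\Pi_d. \tag{2.1}
$$

**Remark 2.2.** Iterating Definition 2.1 gives $(\mathcal S_c^k\pi)(\gamma)=\pi(M^{-k}\gamma)$ for all $k$, so data sampled from $\pi$ have the limit $\pi$. For a convergent scheme, this is reproduction in the sense of [1, Definition 2.6]. The converse holds for convergent interpolatory schemes, whose limits interpolate the data at every step.

In [1], convergence for arbitrary bounded data is examined only for $m\in\{3,5\}$ and $n\le2$. For general $m$ and $n$, the reproduction result there is algebraic, as it is here.

## 3. Anisotropic interpolatory subdivision

We recall the univariate masks in subsection 3.1 and the bivariate ones in subsection 3.2. Throughout, $n\ge1$ and $M$ is as in (1.1).

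### 3.1. Univariate case

The masks of Deslauriers and Dubuc [5] are Lagrange weights for evaluation at the origin.

**Definition 3.1.** Let $k\ge0$. For an integer $y$ with $|y|<mk$, let $\ell_y$ be the Lagrange fundamental polynomial of $y$ on the nodes

$$
\{y'\in y+m\mathbb Z:\ |y'|<mk\},
$$

and set $a_{m,k}(y)=\ell_y(0)$. For $|y|\ge mk$, set $a_{m,k}(y)=0$.

Up to an affine change of the nodes, this is the construction in [1, subsection 3.1]. The masks $a_{m,k}$ are even, and $a_{m,0}=0$. For $k\ge1$, the class $m\mathbb Z$ has $2k-1$ nodes, one of which is $0$, so $a_{m,k}=\delta$ on $m\mathbb Z$. Every other residue class has $2k$ nodes.

**Lemma 3.2.** *Let $k\ge1$ and $\lambda\in\mathbb R$, and let $b:\mathbb Z\to\mathbb R$ vanish for $|y|\ge mk$. Then $b=\lambda a_{m,k}$ if and only if*

$$
\sum_{y\in j+m\mathbb Z}b(y)\,g(y)=\lambda\,g(0)
$$

*for all $j\in\mathbb Z$ and all polynomials $g$ of degree less than $2k$.*

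*Proof.* For $b=\lambda a_{m,k}$, the identity is trivial on $m\mathbb Z$ and is Lagrange's formula on the other classes. Conversely, taking $g=\ell_y$ on the class of $y$ gives $b(y)=\lambda\ell_y(0)$. ∎

### 3.2. Bivariate case

The following is formula (3.2) of [1], with its two sums merged and taken in reverse order.

**Definition 3.3.** The *anisotropic interpolatory mask* of order $n$ is

$$
a_{M,n}(x,y)=\sum_{k=0}^{n-1}\bigl(a_{2,k+1}(x)-a_{2,k}(x)\bigr)\,a_{m,n-k}(y). \tag{3.1}
$$

We associate with it the staircase

$$
\Sigma_n=\bigl\{(x,y)\in\mathbb Z^2:\ |y|<m\bigl(n-\lfloor |x|/2\rfloor\bigr)\bigr\}.
$$

**Proposition 3.4.** *The mask $a_{M,n}$ is symmetric, interpolatory and supported in $\Sigma_n$. Moreover, $\Sigma_n\subseteq D_n$.*

*Proof.* All factors in (3.1) are even. For even $x$, only the term $k=0$ survives, so

$$
a_{M,n}(x,y)=\delta(x)\,a_{m,n}(y),\qquad x\in2\mathbb Z. \tag{3.2}
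$$

Hence the mask is interpolatory. The $k$-th term of (3.1) is supported in the rectangle $|x|\le2k+1$, $|y|\le m(n-k)-1$. These rectangles have union $\Sigma_n$, and on each of them $m|x|+2|y|\le2mn+m-2$. ∎

### 3.3. Reproduction and minimality properties of $a_{M,n}$

Proposition 3.4 and the next theorem together contain [1, Theorem 3.8]. The uniqueness assertion assumes neither interpolation nor symmetry in $y$.

**Theorem 3.5.** *Let $c$ be a mask that is supported in $\Sigma_n$ and even in $x$. Then $c$ reproduces $\Pi_{2n-1}$ if and only if $c=a_{M,n}$.*

The case $n=2$ already shows how the proof works.

**Example 3.6.** Let $n=2$. Test (2.1) on $g(y)$ and $x^2g(y)$ for even $x$, and on $g(y)$ and $(x^2-1)g(y)$ for odd $x$. By Lemma 3.2, the conditions become

$$
\begin{aligned}
c(0,y)+2c(2,y)&=a_{m,2}(y), &\qquad 8c(2,y)&=0,\\
2c(1,y)+2c(3,y)&=a_{m,2}(y), &\qquad 16c(3,y)&=-a_{m,1}(y).
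\end{aligned}
$$

For $m=3$, we have $a_{3,1}(1)=\frac23$ and $a_{3,2}(1)=\frac{20}{27}$. Thus $c(3,1)=-\frac1{24}$ and $c(1,1)=\frac{89}{216}$, as in [1, Example 5.3].

*Proof of Theorem 3.5.* For $h=2i+r$, with $0\le i<n$ and $r\in\{0,1\}$, put

$$
N_h(x)=\prod_{l=0}^{i-1}\bigl(x^2-(2l+r)^2\bigr),\qquad
c_h(y)=\sum_{x\in r+2\mathbb Z}N_h(x)\,c(x,y).
$$

The Newton polynomial $N_h$ is even, has degree $2i$, and satisfies

$$
N_h(x)=0\iff |x|<h,\qquad x\in r+2\mathbb Z. \tag{3.3}
$$

So only the entries with $|x|\ge h$ contribute to $c_h$. Since $c$ is supported in $\Sigma_n$, it follows that $c_h(y)=0$ for $|y|\ge m(n-i)$.

*Step 1 (reduction).* Consider (2.1) on the coset $(r,j)+M\mathbb Z^2$. If $p$ is odd in $x$, both sides vanish. The polynomials in $\Pi_{2n-1}$ that are even in $x$ are spanned by the products $N_{2i+r}(x)g(y)$ with $0\le i<n$ and $\deg g<2(n-i)$. For such a product, (2.1) reads

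$$
\sum_{y\in j+m\mathbb Z}c_h(y)\,g(y)=N_h(0)\,g(0).
$$

By Lemma 3.2, $c$ therefore reproduces $\Pi_{2n-1}$ if and only if

$$
c_h=N_h(0)\,a_{m,n-i},\qquad h=0,\dots,2n-1,\quad i=\lfloor h/2\rfloor. \tag{3.4}
$$

*Step 2 (uniqueness).* By (3.3), $c_h(y)$ is a nonzero multiple of $c(h,y)=c(-h,y)$ plus terms with $|x|>h$. Thus (3.4) determines $c(\pm h,\cdot)$ successively for $h=2n-1,\dots,0$.

*Step 3 (existence).* We have

$$
\sum_{x\in r+2\mathbb Z}N_h(x)\,a_{2,k}(x)=
\begin{cases}0,&k\le i,\\ N_h(0),&k>i.\end{cases}
$$

The first case follows from (3.3), because $a_{2,k}$ is supported in $|x|<2k\le h$. The second is Lemma 3.2 with dilation $2$, because $\deg N_h<2k$. Hence, when we form $c_h$ for $c=a_{M,n}$, only the term $k=i$ of (3.1) survives, and it equals $N_h(0)\,a_{m,n-i}$. This is (3.4). ∎

For $m=2$, Theorem 3.5 also gives the Han–Jia masks [8] together with their closed formula [3, Proposition 3.3].

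### 3.4. Masks supported in $D_n$

It remains to compare $\Sigma_n$ with $D_n$. Let $J=\lfloor m/2\rfloor-1$. For $1\le i\le n-1$ and $1\le j\le J$, define the mask $e_{i,j}$ by

$$
\sum_{x,y}e_{i,j}(x,y)\,z_1^xz_2^y=(z_1^2-2+z_1^{-2})^i\,(z_2^m-2+z_2^{-m})^{n-i}\,(z_2^j+z_2^{-j}).
$$

For $m=n=2$, a perturbation of this kind without the last factor appears in [3, Example 2.2], where it destroys interpolation. The last factor moves the perturbation off $M\mathbb Z^2$.

**Proposition 3.7.** *The symmetric interpolatory masks that are supported in $D_n$ and reproduce $\Pi_{2n-1}$ are exactly*

$$
c=a_{M,n}+\sum_{i=1}^{n-1}\sum_{j=1}^{J}t_{i,j}\,e_{i,j},\qquad t_{i,j}\in\mathbb R. \tag{3.5}
$$

*They form an affine space of dimension $(n-1)J$, which is a single point if and only if $n=1$ or $m\le3$. Every member other than $a_{M,n}$ has more nonzero coefficients than $a_{M,n}$.*

*Proof. Step 1 (the additional points).* The last inequality defining $D_n$ reads $|y|<m(n-i)$ for $|x|=2i+1$, and $|y|\le m(n-i)+J$ for $|x|=2i$. Together with $|x|<2n$ and $|y|<mn$, this shows that $D_n\setminus\Sigma_n$ is the disjoint union of the sets

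$$
Q_{i,j}=\bigl\{\bigl(\pm2i,\ \pm(m(n-i)+j)\bigr)\bigr\},\qquad 1\le i\le n-1,\quad 0\le j\le J,
$$

with independent signs. The sets $Q_{i,0}$ lie in $M\mathbb Z^2\setminus\{0\}$.

*Step 2 (the perturbations).* The mask $e_{i,j}$ is symmetric. It is supported on the points $(2k,\,ml\pm j)$ with $|k|\le i$ and $|l|\le n-i$, none of which lies in $M\mathbb Z^2$. Those outside $\Sigma_n$ are the four points of $Q_{i,j}$, where $e_{i,j}=1$. In particular, the masks $e_{i,j}$ are linearly independent.

The terms $z_2^{j}$ and $z_2^{-j}$ split $e_{i,j}$ into two parts, each supported in one coset. Summing either part against $x^\mu y^\nu$ gives a difference of order $2i$ of $x^\mu$ times a difference of order $2(n-i)$ of $y^\nu$. If $\mu+\nu<2n$, one of the two factors vanishes. So adding a multiple of $e_{i,j}$ preserves (2.1), and every mask (3.5) has the required properties.

*Step 3 (completeness).* Let $c$ have these properties, and let $t_{i,j}$ be its value on $Q_{i,j}$. Since $c$ vanishes on each $Q_{i,0}$, the mask $c-\sum t_{i,j}e_{i,j}$ is supported in $\Sigma_n$. It is symmetric and reproduces $\Pi_{2n-1}$, so it equals $a_{M,n}$ by Theorem 3.5.

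*Step 4 (sparsity).* Fix $y$. The masks $c$ and $a_{M,n}$ agree at odd $x$. They also have the same sum over even $x$, because $\sum_xe_{i,j}(x,y)=0$. By (3.2), $a_{M,n}(\cdot,y)$ has at most one nonzero entry at even $x$. Hence $c(\cdot,y)$ has at least as many nonzero entries as $a_{M,n}(\cdot,y)$. If $t_{i,j}\ne0$, it has strictly more for $y=m(n-i)+j$, since both $c(\pm2i,y)$ are nonzero. ∎

**Example 3.8.** For $m=5$ and $n=2$, the mask $e_{1,1}$ is supported in $|x|\le2$, $|y|\le6$. There, $5|x|+2|y|\le22<23=2mn+m-2$. Thus every mask $a_{M,2}+t\,e_{1,1}$ is symmetric, interpolatory, supported in $D_2$ and reproduces $\Pi_3$.

**Remark 3.9.** Proposition 3.7 confirms the uniqueness claim of [1, Proposition 3.5] for $m=3$ and for $n=1$, and disproves it for odd $m\ge5$ with $n\ge2$. The index set in Step 3.a of the proof in [1] omits the points of $Q_{i,j}$ with $j\ge1$.

Requiring convergence would not repair the claim. Consider masks that are supported in a fixed finite set and reproduce constants. For these, convergence is equivalent to the joint spectral radius of finitely many matrices, depending linearly on the mask, being less than one [9]. This condition is open, so a family (3.5) of positive dimension cannot contain exactly one convergent scheme.

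## 4. Subdivision and multigrid

Let $\Gamma=\{0,1\}\times\{0,\dots,m-1\}$ and $\hat c(\xi)=\sum_\alpha c(\alpha)e^{-\mathrm i\alpha\cdot\xi}$. For an elliptic problem of order $2q$, the conditions imposed on the grid transfer operator in [1, (2.6)] are

$$
\hat c(\xi)=2m+O(\|\xi\|),\qquad
\hat c(\xi+2\pi M^{-1}\kappa)=O(\|\xi\|^{2q}),\quad \kappa\in\Gamma\setminus\{0\}, \tag{4.1}
$$

as $\xi\to0$. Their verification, [1, Proposition 5.2], follows directly from (2.1).

**Proposition 4.1.** *For $\kappa\in\Gamma$,*

$$
\hat a_{M,n}(\xi+2\pi M^{-1}\kappa)=2m\,\delta(\kappa)+O(\|\xi\|^{2n}),\qquad \xi\to0 .
$$

*In particular, $a_{M,n}$ satisfies (4.1) whenever $n\ge q$.*

*Proof.* Applying (2.1) to the Taylor polynomial of $\alpha\mapsto e^{-\mathrm i\alpha\cdot\xi}$ of degree $2n-1$ gives

$$
\sum_{\alpha\in\gamma+M\mathbb Z^2}a_{M,n}(\alpha)\,e^{-\mathrm i\alpha\cdot\xi}=1+O(\|\xi\|^{2n}),\qquad\gamma\in\Gamma .
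$$

The character $e^{-2\pi\mathrm i\alpha\cdot M^{-1}\kappa}$ is constant on each coset, and its sum over $\Gamma$ is $2m\,\delta(\kappa)$. Multiplying by it and summing over $\gamma\in\Gamma$ proves the claim. ∎

This expansion is also the symbol criterion for reproduction in [1, Theorem 2.7], with degree $2n-1$ and zero parameter shift.

## 5. Conclusions

For masks that are even in $x$ and supported in $\Sigma_n$, we have reduced reproduction of $\Pi_{2n-1}$ to the triangular system (3.4). Its only solution is $a_{M,n}$, which proves the main result of [1] for every $m\ge2$ by univariate interpolation alone. On $D_n$, the symmetric interpolatory solutions have $(n-1)(\lfloor m/2\rfloor-1)$ free parameters.

We have not studied convergence for arbitrary bounded data. It would be interesting to know whether the free parameters can improve the regularity of the schemes or their performance in multigrid.
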